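\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\Large\textbf{A Sharp H\"older Threshold for the\\[0.2cm]
Schr\"odinger--F\"ollmer Sampler with Fixed Gaussians}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Schr\"odinger--F\"ollmer sampler simulates a diffusion on $\R^d$ whose law at time one has density proportional to $f$ with respect to the standard Gaussian measure. Its drift is estimated from $N$ Gaussian variables. Ruzayqat, Beskos, Crisan, Jasra and Kantas built an unbiased estimator on the idea of drawing these variables once and reusing them at every step. Their analysis requires two bounded Lipschitz derivatives of $f$. We determine how much regularity is needed to control the Monte Carlo error, in the limit of vanishing time step. Consider the class of smooth $f$ with $K^{-1}\le f\le K$ and $\beta$-H\"older constant at most $K$, where $K>1$. If $\beta>1/8$, then the mean square error, truncated at one, is $\mathcal{O}(1/N)$ uniformly on this class, in each dimension. If $\beta\le 1/8$, then the worst-case error is maximal for every $N\ge2$. Indeed, we construct $f_n\to1$ in $C^{1/8}$ along which the output escapes to infinity, for Gaussian points and for any other point set with two distinct first coordinates. It follows that the unbiased estimator, started from a sufficiently fine time step depending on $f$, can be given uniformly bounded variance on the class if and only if $\beta>1/8$. When the Gaussians are redrawn at each step, the rate $\mathcal{O}(1/N)$ holds for every $\beta>0$.
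\end{abstract}

\section{Introduction}

Let $\phi$ be the standard Gaussian density on $\R^d$ and let $\pi(dx)\propto f(x)\phi(x)dx$ be a probability measure. We wish to compute $\pi(\varphi)=\int\varphi\,d\pi$. Throughout the article we abbreviate $s=\sqrt{1-t}$. With $Z\sim\mathcal{N}_d(0,I)$, put
$$
h(x,t)=\E[f(x+sZ)],\qquad b=\nabla\log h .
$$
If $W$ is a $d$-dimensional Brownian motion, the solution of
\begin{equation}\label{eq:X}
dX_t=b(X_t,t)\,dt+dW_t,\qquad X_0=0,
\end{equation}
satisfies $X_1\sim\pi$ \cite{follmer}. The Schr\"odinger--F\"ollmer sampler (SFS) of \cite{huang,jiao} applies the Euler--Maruyama scheme to \eqref{eq:X}, and estimates $b$ at each step from $N$ fresh Gaussian variables.

Ruzayqat et al.~\cite{rbcjk} proposed to draw $Z^1,\dots,Z^N$ only once. Their scheme therefore discretizes
\begin{equation}\label{eq:XN}
dX^N_t=\hat b(X^N_t,t)\,dt+dW_t,\qquad \hat b=\nabla\log H,\qquad H(x,t)=\frac1N\sum_{i=1}^Nf(x+sZ^i),
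\end{equation}
with $X_0^N=0$. Fixing the Gaussians couples successive discretization levels tightly, and this is the basis of their unbiased estimator of $\pi(\varphi)$. They assume that $f$ is bounded above and away from zero, and that $\nabla f$ and $\nabla^2f$ are bounded and Lipschitz. Under this assumption they bound the mean square Monte Carlo error by $C/N$, uniformly in the step size \cite[Lemma A.3]{rbcjk}. They suggest that other targets could be treated by clipping and mollifying $f$ \cite[Remark 2.2]{rbcjk}, and that quasi-Monte Carlo points could improve the dependence on $N$ \cite[Remark 3.1]{rbcjk}.

Fixed Gaussians are also used by Wang and Zhang \cite{wz1}. Their Wasserstein bound, and the one for the Runge--Kutta variant in \cite{lwz}, require at least that $f$ and $\nabla f$ be Lipschitz. The total variation bound of \cite{wz2} is for redrawn Gaussians and $f\in C^4$. Less regular targets have been treated with the exact drift \cite{kn}, and with a different kind of reuse in which the points where $f$ is evaluated do not move with $(x,t)$ \cite{rho}. For \eqref{eq:XN} we know of no error bound whose constant is free of derivatives of $f$, and of no result showing that any regularity is necessary.

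We settle this question on the H\"older scale. Let $\F_\beta(K)$ be the set of smooth $f$ with $K^{-1}\le f\le K$ and $\beta$-H\"older constant at most $K$; the precise definition is (A1) below. Our contributions are the following.
\begin{enumerate}
\item For $\beta>1/8$ we prove that $\E[1\wedge\sup_t|X^N_t-X_t|^2]\le C/N$ on $\F_\beta(K)$, where $C$ depends only on $(d,\beta,K)$.
\item We construct smooth $f_n\to1$ in $C^{1/8}$ for which $X_1^N$ escapes to infinity as $n\to\infty$, for every $N\ge2$. The same sequence defeats every other point set, random or not, that has two distinct first coordinates.
\item We deduce that the estimator of \cite{rbcjk} can have variance bounded on $\F_\beta(K)$ if and only if $\beta>1/8$, when its starting level is allowed to depend on $f$. We also show that mollification works for every $\beta$-H\"older $f$ that is bounded above and away from zero if $\beta>1/8$, and that it can fail if $\beta=1/8$.
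\item We show that the threshold is caused by fixing the Gaussians. If they are redrawn, the mean square error in the limit of vanishing step size is $\mathcal{O}(1/N)$ on $\F_\beta(K)$ for every $\beta>0$.
\end{enumerate}
Together, 1.\ and 2.\ say that for all $d\ge1$, $K>1$ and $N\ge2$,
\begin{equation}\label{eq:dichotomy}
\sup_{f\in\F_\beta(K)}\E\big[1\wedge|X_1^N-X_1|^2\big]\
\begin{cases}\ \le C/N,& 1/8<\beta\le1,\\ \ =1,& 0<\beta\le1/8.\end{cases}
\end{equation}

To place 1.\ in context, note that on $\F_\beta(K)$ the drift $\hat b$ is bounded only as a distribution of regularity $\beta-1$. The general theory of time-dependent distributional drifts covers $\beta>1/2$ \cite{fir}, and $\beta>1/3$ if additional rough path data are supplied \cite{dd,cc}. Without such data there are counterexamples \cite{kp}. We reach $1/8$ because $\hat b$ is a gradient and $H$ is a sum of profiles that move at finite speed. The proof uses a transformation of Zvonkin's type \cite{zvonkin}, together with an algebra of functions designed to record this finite speed.

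The example in 2.\ can be described informally as follows. We add to $f$ a chirp $\eta\cos(k^2x+kx^2/2)$. Two shifted copies of the chirp produce a moir\'e pattern of amplitude $\eta^2$, whose wave number and speed are both of order $k$. A travelling wave gives a diffusing particle a mean velocity that is quadratic in its amplitude, here $\eta^4k$. A $\beta$-H\"older bound permits $\eta=k^{-2\beta}$, which gives the velocity $k^{1-8\beta}$. All pairs of points push in the same direction, so no choice of points cancels the effect. Transport by travelling waves is known as stochastic Stokes' drift \cite{jl,bdk}, and related instabilities occur for random walks among time-dependent conductances \cite{hk}. We compute the velocity by a two-scale expansion in the manner of \cite{blp}.

Section \ref{sec:algo} recalls the algorithms and treats redrawn Gaussians. Section \ref{sec:theory} contains the two main theorems and their consequences. The lemmata on which they rest are proved in Appendices \ref{app:upper} and \ref{app:lower}.

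\section{Algorithm}\label{sec:algo}

We write $|\cdot|$ for the Euclidean norm, $[g]_\beta=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\beta$, and $\|g\|_{C^\beta}=\|g\|_\infty+[g]_\beta$. The space $C_b^\infty$ consists of the bounded smooth functions whose derivatives of all orders are bounded. For $\beta\in(0,1]$ and $K>1$, the class $\F_\beta(K)$ is defined by the following assumption.
\begin{itemize}
\item[(\textbf{A1})] $f\in C_b^\infty(\R^d)$, $\ K^{-1}\le f\le K$, and $[f]_\beta\le K$.
\end{itemize}
Each such $f$ satisfies the hypotheses of \cite{rbcjk}, so all the processes below are well defined. However, (A1) places no common bound on the derivatives when $\beta<1$. Unless stated otherwise, $C$ denotes a finite constant that depends only on $(d,\beta,K)$ and on the test function, while $C_f$ may also depend on $f$.

Differentiating the Gaussian kernel gives $|\nabla h|\le Cs^{\beta-1}$ and $|\nabla^2h|\le Cs^{\beta-2}$. Hence
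\begin{equation}\label{eq:b}
|b(x,t)|\le Cs^{\beta-1},\qquad |\nabla b(x,t)|\le Cs^{\beta-2}.
\end{equation}
Both bounds are integrable over $t\in[0,1]$.

\subsection{Approximate SFS with Fixed and Redrawn Gaussians}

Let $\Delta_l=2^{-l}$. The scheme with fixed Gaussians starts at zero and follows
$$
\widetilde X^{l,N}_{(j+1)\Delta_l}=\widetilde X^{l,N}_{j\Delta_l}+\hat b(\widetilde X^{l,N}_{j\Delta_l},j\Delta_l)\Delta_l+W_{(j+1)\Delta_l}-W_{j\Delta_l},
$$
where the $Z^i$ are independent of $W$. We write $\widetilde X^l$ for the same scheme with $b$ in place of $\hat b$, and $\check X^{l,N}$ for the scheme in which $Z^1,\dots,Z^N$ are redrawn at each step.

For a given $f\in\F_\beta(K)$ and given points, $\hat b$ is bounded, Lipschitz in $x$ and $\frac12$-H\"older in $t$. Therefore $\widetilde X_1^{l,N}\to X_1^N$ in $L^2$ as $l\to\infty$. Thus $X^N-X$ is the part of the error that no refinement of the grid removes. For redrawn Gaussians the corresponding error is easy to bound.

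\begin{prop}\label{prop:redrawn}
Assume (A1) with any $\beta\in(0,1]$. Then for every $N\in\mathbb{N}$,
$$
\lim_{l\to\infty}\E\big[|\check X_1^{l,N}-X_1|^2\big]\le \frac CN .
$$
\end{prop}

\begin{proof}
Let $\bar b(x,t)=\E[\hat b(x,t)]$. This function is bounded, Lipschitz in $x$ and $\frac12$-H\"older in $t$, with constants $C_f$. The process $\check X^{l,N}$ is the Euler scheme for $\bar b$, perturbed by a martingale whose increments are at most $C_f\Delta_l$. Hence $\check X^{l,N}_1\to\bar X_1$ in $L^2$, where $\bar X$ solves \eqref{eq:X} with drift $\bar b$.

Put $\nu=H/h-1$ and $S=\sum_iZ^i$. Gaussian integration by parts gives
$$
\bar b=s^{-1}\E[S\log H],\qquad b=s^{-1}\E[S\nu].
$$
Since $1+\nu\ge K^{-2}$, we have $|\log H-\log h-\nu|\le C\nu^2$. Also $\nu$ is an average of $N$ independent centred variables whose fourth moments are at most $Cs^{4\beta}$. Therefore
$$
|\bar b-b|\le Cs^{-1}\,\E[|S|^2]^{1/2}\,\E[\nu^4]^{1/2}\le Cs^{2\beta-1}N^{-1/2}.
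$$
By \eqref{eq:b} and Gr\"onwall's inequality, $|\bar X_1-X_1|\le CN^{-1/2}$.
\end{proof}

\subsection{Unbiased Estimation}

The estimator of \cite{rbcjk} randomizes both the level and the sample size, following \cite{mcleish,rg,jly}. Choose sizes $N_0<N_1<\cdots$, a starting level $L_*\in\mathbb{N}_0$, and positive mass functions $\PP_R,\PP_P$ on $\mathbb{N}_0$. Put $Y_{l,p}=\varphi(\widetilde X_1^{l,N_p})$ for $l\ge L_*$ and $p\ge0$, and $Y_{l,p}=0$ otherwise. All these variables use the same Brownian motion, and those with the same $p$ use the same Gaussians. Draw $L-L_*\sim\PP_R$ and $P\sim\PP_P$ independently, and set
\begin{equation}\label{eq:est}
\widehat{\pi(\varphi)}=\frac{\Xi_{L,P}}{\PP_R(L-L_*)\,\PP_P(P)},\qquad \Xi_{l,p}=Y_{l,p}-Y_{l-1,p}-Y_{l,p-1}+Y_{l-1,p-1}.
\end{equation}
We use one result from that paper, \cite[Proposition 3.1]{rbcjk}. It implies that if $f$ satisfies (A1) and $\varphi$ is bounded with a bounded Lipschitz gradient, then for all $l,N\ge1$,
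\begin{equation}\label{eq:mixed}
\E\Big[\Big(\varphi(\widetilde X_1^{l,N})-\varphi(\widetilde X_1^{l-1,N})-\varphi(\widetilde X_1^{l})+\varphi(\widetilde X_1^{l-1})\Big)^2\Big]\le\frac{C_f\Delta_l}{N}.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

We fix a smooth cutoff $\vartheta$ with values in $[0,1]$, equal to $1$ on $\{|x|\le1\}$ and to $0$ on $\{|x|\ge2\}$. The symbol $\Delta$ without a subscript is the Laplacian in $x$.

\subsection{The Monte Carlo Rate for $\beta>1/8$}

\begin{theorem}\label{thm:upper}
Assume (A1) with $\beta\in(1/8,1]$. There is a $C<\infty$, depending only on $(d,\beta,K)$, such that for every $N\in\mathbb{N}$,
$$
\E\Big[1\wedge\sup_{t\in[0,1]}|X_t^N-X_t|^2\Big]\le\frac CN .
$$
\end{theorem}

\begin{proof}
Put $\nu=H/h-1$, so that $\hat b=b+\nabla\log(1+\nu)$. The formula for $\nu$ makes sense for all $t<1$. We remove the second term of the drift separately on each interval $I_n=[t_n,t_{n+1}]$, where $t_n=1-4^{-n}$ and $n\ge0$.

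Let $\zeta$ be a smooth function that equals $1$ on $[-1,-\frac14]$ and is supported in $(-2,-\frac18)$. For $R\ge2$ and $\lambda=2^{-n}$, define on $\R^{d+1}$
\begin{equation}\label{eq:nunR}
\nu_{n,R}(y,\tau)=\zeta(\tau)\,\vartheta(\lambda y/R)\,\nu(\lambda y,1+\lambda^2\tau).
\end{equation}
Let $\|\cdot\|_\A$ be the norm of Appendix \ref{app:upper}, and put $\varepsilon_{n,R}=\|\nu_{n,R}\|_\A$ and $\varepsilon_R=\sum_n\varepsilon_{n,R}$. By Lemma \ref{lem:conc} and Minkowski's inequality,
\begin{equation}\label{eq:epsR}
\E[\varepsilon_R^2]\le CR^2/N .
\end{equation}

Condition on $Z^1,\dots,Z^N$ and suppose that $\varepsilon_R\le\varepsilon_0$, with $\varepsilon_0$ as in Lemma \ref{lem:corrector}. Let $\tilde\chi_n$ be the function which that lemma associates with $\nu_{n,R}$, and put $\chi_n(x,t)=\lambda\tilde\chi_n(x/\lambda,(t-1)/\lambda^2)$. Then
$$
|\chi_n|\le C\lambda\varepsilon_{n,R},\qquad |\nabla\chi_n|\le C\varepsilon_{n,R}.
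$$
On $\{|x|\le R\}\times I_n$ we have $|\nu|\le\frac12$ and
$$
\big(\partial_t+\tfrac12\Delta+\nabla\log(1+\nu)\cdot\nabla\big)(x+\chi_n)=\frac{\lambda^{-2}\chi_n}{(1+\nu)^2}.
$$
Let $T=1\wedge\inf\{t:|X_t^N|\ge R\}$. For $t\in I_n$ with $t\le T$, It\^o's formula gives
$$
X_t^N-X_{t_n}^N=\int_{t_n}^tb\,dr+W_t-W_{t_n}+E_t^n,
$$
where all integrands are evaluated at $(X^N_r,r)$ and
$$
E_t^n=\chi_n(X^N_{t_n},t_n)-\chi_n(X_t^N,t)+\int_{t_n}^t\nabla\chi_n\,(b\,dr+dW_r)+\int_{t_n}^t\frac{\lambda^{-2}\chi_n}{(1+\nu)^2}\,dr .
$$
The interval $I_n$ has length less than $\lambda^2$. By \eqref{eq:b} and the Burkholder--Davis--Gundy inequality, the supremum of $|E^n_t|$ over these $t$ has conditional $L^4$ norm at most $C\varepsilon_{n,R}$. We sum over $n$, subtract \eqref{eq:X}, and apply Gr\"onwall's inequality with the integrable Lipschitz constant in \eqref{eq:b}. This yields
\begin{equation}\label{eq:stopped}
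\E\Big[\sup_{t\le T}|X_t^N-X_t|^4\,\Big|\,Z^1,\dots,Z^N\Big]\le C\varepsilon_R^4\qquad\text{on }\{\varepsilon_R\le\varepsilon_0\}.
\end{equation}

It remains to remove the stopping time. The events $A_R=\{R-2\le\sup_t|X_t|<R-1\}$, for $R=2,3,\dots$, form a partition and are independent of the $Z^i$. By \eqref{eq:b} we have $\sup_t|X_t|\le C+\sup_t|W_t|$, so $\PP(A_R)\le Ce^{-R^2/C}$. On $A_R$, either $T=1$ or $|X^N_T-X_T|>1$. In both cases
$$
1\wedge\sup_{t\le1}|X_t^N-X_t|\le\sup_{t\le T}|X_t^N-X_t| .
$$
We use \eqref{eq:stopped} and the conditional Cauchy--Schwarz inequality when $\varepsilon_R\le\varepsilon_0$, and the trivial bound otherwise. This gives
$$
\E\Big[1\wedge\sup_t|X_t^N-X_t|^2\Big]\le\sum_{R\ge2}\Big(C\,\E[\varepsilon_R^2]\,\PP(A_R)^{1/2}+\PP(\varepsilon_R>\varepsilon_0)\,\PP(A_R)\Big).
$$
By \eqref{eq:epsR} and Markov's inequality, the sum is at most $C/N$.
\end{proof}

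\subsection{Failure for $\beta\le1/8$}

For $z=(z^1,\dots,z^N)\in(\R^d)^N$, let $X[f,z]$ be the solution of \eqref{eq:XN} with $z^i$ in place of $Z^i$. Call $z$ \emph{non-degenerate} if the first coordinates of the $z^i$ are not all equal. A Gaussian sample of size $N\ge2$ is almost surely non-degenerate.

\begin{theorem}\label{thm:lower}
For each $d\ge1$ there are positive functions $f_n\in C_b^\infty(\R^d)$ with $\|f_n-1\|_{C^{1/8}}\to0$ and the following property. For every $N\ge2$ and every non-degenerate $z\in(\R^d)^N$, the first coordinate of $X_1[f_n,z]$ tends to $-\infty$ in probability. The same holds if $z$ is random, independent of $W$, and almost surely non-degenerate.
\end{theorem}

For $\beta\le1/8$ we have $[f_n]_\beta\le2\|f_n-1\|_{C^{1/8}}$, so $f_n\in\F_\beta(K)$ for large $n$. The targets converge to $\mathcal{N}_d(0,I)$ in total variation. Hence the total variation distance between the output and the target tends to its maximal value, and the second line of \eqref{eq:dichotomy} follows.

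The construction is one-dimensional. For $M\ge2$, let $\mathcal{Z}_M$ be the set of non-degenerate $(z_1,\dots,z_N)\in[-M,M]^N$, with $N\le M$, such that every non-zero element of
$$
\mathcal{D}(z)=\{z_i-z_j+z_{i'}-z_{j'}:\ 1\le i,j,i',j'\le N\}
$$
has modulus at least $1/M$. Every non-degenerate tuple belongs to $\mathcal{Z}_M$ for all large $M$.

\begin{prop}\label{prop:perturb}
Let $d=1$, and let $f_0\in C_b^\infty(\R)$ satisfy $\|f_0-1\|_\infty\le\frac14$. For every $M\ge2$ and $\epsilon\in(0,\frac14]$ there is a $g\in C_c^\infty(\R)$ with $\|g\|_{C^{1/8}}\le\epsilon$ such that
$$
\PP\big(X_1[f_0+g,z]>-M\big)\le\epsilon\qquad\text{for all }z\in\mathcal{Z}_M .
$$
\end{prop}

\begin{proof}
For $\kappa\in(0,1]$ and $k\ge1$ define the chirp
\begin{equation}\label{eq:chirp}
g_k(x)=\eta\,\vartheta(x/k)\cos\Psi(x),\qquad \eta=\kappa k^{-1/4},\qquad\Psi(x)=k^2x+\tfrac12kx^2 .
\end{equation}
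We have $|g_k|\le\kappa k^{-1/4}$ and $|g_k'|\le C\kappa k^{7/4}$. Suppose that $k_1\ge1$ and $k_{j+1}\ge2k_j$. Splitting the sum at $k_j^2|x-y|=1$ gives
$$
\sum_j|g_{k_j}(x)-g_{k_j}(y)|\le C\kappa\sum_j\min\big(k_j^{-1/4},\,k_j^{7/4}|x-y|\big)\le C\kappa|x-y|^{1/8}.
$$
Also $\sum_j\|g_{k_j}\|_\infty\le C\kappa$. The constants here are absolute. We may thus fix $\kappa$ so that every such sum of chirps has $C^{1/8}$ norm at most $\epsilon$, whatever the number of terms.

Each chirp will shift the output by an amount that is bounded below. Let $c_M$ be the constant in \eqref{eq:Ubounds}, and choose $n$ so large that
\begin{equation}\label{eq:choosen}
\PP\big(W_1+2\|f_0'\|_\infty+1-\tfrac13nc_M\kappa^4>-M\big)\le\epsilon/2 .
\end{equation}
Put $F_j=f_0+g_{k_1}+\dots+g_{k_j}$, which takes values in $[\frac12,\frac32]$. We choose $k_1,\dots,k_n$ in this order, with $k_{j+1}\ge2k_j$. Each $k_j$ is taken so large that Lemma \ref{lem:onescale} applies to the background $F_{j-1}$, with $\Gamma=24M^2n$ and tolerance $\epsilon/(2n)$.

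For a bounded progressively measurable process $B$, let $X[f,z,B]$ solve the equation of $X[f,z]$ with the additional drift $B_t\,dt$. Fix $z\in\mathcal{Z}_M$. We remove the chirps in reverse order, starting from $B^n=0$. Lemma \ref{lem:onescale} provides $B^{n-1},\dots,B^0$ such that
$$
-24M^2\le B_t^{j-1}-B_t^j\le-c_M\kappa^4s^4,
$$
so that all of them are bounded by $\Gamma$, and such that
$$
\PP\Big(\big|X_1[F_j,z,B^j]-X_1[F_{j-1},z,B^{j-1}]\big|>\frac{\epsilon}{2n}\Big)\le\frac\epsilon{2n}.
$$
Consequently $X_1[F_n,z]\le X_1[f_0,z,B^0]+1$ with probability at least $1-\epsilon/2$. The drift associated with $f_0$ is bounded by $2\|f_0'\|_\infty$, and $\int_0^1s^4dt=\frac13$. Hence
$$
X_1[f_0,z,B^0]\le W_1+2\|f_0'\|_\infty-\tfrac13nc_M\kappa^4 .
$$
By \eqref{eq:choosen}, the function $g=F_n-f_0$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $d=1$, apply Proposition \ref{prop:perturb} with $f_0=1$, $M=n+3$ and $\epsilon=1/(n+3)$, and call the resulting function $f_n$. For general $d$, regard $f_n$ as a function of the first coordinate. The first coordinate of \eqref{eq:XN} then solves the one-dimensional equation. For random $z$, condition on $z$ and use dominated convergence.
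\end{proof}

\subsection{Consequences for Unbiased Estimation and Mollification}

\begin{cor}\label{cor:est}
Let $d\ge1$ and $K>1$.
\begin{enumerate}
\item[(i)] Let $\beta>1/8$, and let $\varphi$ be bounded with a bounded Lipschitz gradient. As in \cite{rbcjk}, take $N_p=2^p$ and $\PP_R(j)=\PP_P(j)\propto2^{-j}(j+1)\log_2(j+2)^2$. There is a $C=C(d,\beta,K,\varphi)$ such that, for every $f\in\F_\beta(K)$ and all $L_*$ large enough depending on $f$, the estimator \eqref{eq:est} is unbiased and has variance at most $C$.
\item[(ii)] Let $\beta\le1/8$ and $\varphi(x)=\tanh x_1$. Fix any $(N_p)$ and $\PP_P$. For each $p$ fix also a possibly random tuple $z^{(p)}$ of $N_p$ points, independent of $W$, to be used in the drift. Assume that $z^{(p)}$ is almost surely non-degenerate for all large $p$. Let $L_*$, $\PP_R$ and the coupling of the four terms of $\Xi_{l,p}$ depend on $f$ in any way. Then \eqref{eq:est} cannot be both unbiased on $\F_\beta(K)$ and of bounded variance on $\F_\beta(K)$.
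\end{enumerate}
\end{cor}

\begin{proof}
(i) Let $l>L_*$. By \eqref{eq:mixed}, supplemented for $p=0$ by the strong convergence rate of $\widetilde X^l$, we have $\E[\Xi_{l,p}^2]\le C_f2^{-l-p}$. Moreover,
$$
\sum_{l\ge L_*}\Xi_{l,p}=\varphi(X_1^{N_p})-\varphi(X_1^{N_{p-1}})\quad\text{in }L^2,
$$
where the last term is absent for $p=0$. By Theorem \ref{thm:upper}, the right side has second moment at most $C2^{-p}$. Hence $\E[\Xi_{L_*,p}^2]\le(C+C_f2^{-L_*})2^{-p}$. Since $\sum_j2^{-j}/\PP_P(j)<\infty$, we obtain
$$
\E\big[\widehat{\pi(\varphi)}{}^{\,2}\big]=\sum_{l\ge L_*}\sum_{p\ge0}\frac{\E[\Xi_{l,p}^2]}{\PP_R(l-L_*)\PP_P(p)}\le C+C_f2^{-L_*}.
$$
The series $\sum_{l,p}\E[\Xi_{l,p}]$ converges absolutely and telescopes to $\pi(\varphi)$.

(ii) Suppose that the estimator is unbiased with second moment at most $V$ on $\F_\beta(K)$. Summing over $l$ shows that $\E[\widehat{\pi(\varphi)}\mathbf{1}_{\{P\le p\}}]=\E[\varphi(X_1[f,z^{(p)}])]$. Only the marginal laws of the $Y_{l,p}$ enter this identity. By the Cauchy--Schwarz inequality,
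$$
\big|\pi(\varphi)-\E[\varphi(X_1[f,z^{(p)}])]\big|^2\le V\,\PP(P>p).
$$
Take $f=f_n$ from Theorem \ref{thm:lower} and let $n\to\infty$. For each large $p$ the left side tends to $1$. Thus $V\,\PP(P>p)\ge1$ for all large $p$, which is impossible.
\end{proof}

The next result concerns a single non-smooth target. Put $f_\sigma(x)=\E[f(x+\sigma Z)]$.

\begin{cor}\label{cor:moll}
\begin{enumerate}
\item[(i)] Let $K^{-1}\le f\le K$ and $[f]_\beta\le K$ with $\beta\in(1/8,1]$, and let $\varphi$ be bounded and Lipschitz. Then for all $\sigma>0$ and $N\in\mathbb{N}$,
$$
\big|\E\big[\varphi(X_1[f_\sigma,(Z^1,\dots,Z^N)])\big]-\pi(\varphi)\big|\le C\,(N^{-1/2}+\sigma^\beta).
$$
\item[(ii)] There are a function $f$ on $\R$ with $\|f-1\|_{C^{1/8}}\le\frac14$ and a sequence $\sigma_n\to0$ such that $X_1[f_{\sigma_n},z]\to-\infty$ in probability, for every non-degenerate $z$.
\end{enumerate}
\end{cor}

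\begin{proof}
Part (i) follows from Theorem \ref{thm:upper}, since $f_\sigma\in\F_\beta(K)$ and $\|f_\sigma-f\|_\infty\le C\sigma^\beta$.

For (ii), start with $F_0=1$ and $\theta_0=1$. Given $F_{n-1}$ and $\theta_{n-1}$, let $F_n=F_{n-1}+g$, where $g$ comes from Proposition \ref{prop:perturb} with $M=n+1$ and $\epsilon=2^{-n-2}\theta_{n-1}$. If $\|F-F_n\|_\infty\le\theta$ and $\sigma\le1$, then
$$
\|F_\sigma-F_n\|_{C^1}\le\|(F_n)_\sigma-F_n\|_{C^1}+C\theta/\sigma .
$$
Closeness to $F_n$ in $C^1$ implies uniform closeness of the drifts, and the drift of $F_n$ is Lipschitz. Both statements are uniform in $z$. By Gr\"onwall's inequality we can therefore choose $\sigma_n\le1/n$, and then $\theta_n\in(0,\theta_{n-1}]$, so that
$$
\|F-F_n\|_\infty\le\theta_n\quad\Longrightarrow\quad|X_1[F_{\sigma_n},z]-X_1[F_n,z]|\le1\quad\text{for all }z .
$$
The limit $f=\lim F_n$ satisfies $\|f-1\|_{C^{1/8}}\le\frac14$ and $\|f-F_n\|_\infty\le\theta_n$. Hence $\PP(X_1[f_{\sigma_n},z]>-n)\le2^{-n}$ for all $z\in\mathcal{Z}_{n+1}$.
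\end{proof}

\begin{rem}
Our results concern the number of points used in the drift. The step size that is needed still depends on the derivatives of $f$, and we claim no cost bound that is uniform on $\F_\beta(K)$. Theorem \ref{thm:lower} does not contradict the theorems of \cite{rbcjk}, which apply to each $f_n$ separately. It shows that their constants cannot be controlled by the $C^{1/8}$ norm, even for $f$ arbitrarily close to $1$.
\end{rem}

\appendix

\section{Technical Results for Theorem \ref{thm:upper}}\label{app:upper}

Fix $\alpha$ with $\frac18<\alpha<\min(\beta,\frac14)$. We use Littlewood--Paley decompositions and Bernstein's inequalities \cite[Chapter 2]{bcd} separately in space and in time.

For $q\in\{1,2,4,\dots\}$, let $\Pi_q^x$ be the usual smooth frequency projections on $\R^d$, which sum to the identity. The symbol of $\Pi_q^x$ is supported in $\{|\xi|\le2\}$ if $q=1$, and in $\{q/2\le|\xi|\le2q\}$ otherwise. Let $\Pi^t_\omega$ be the corresponding projections in time. For $j=(q,\omega)$ put $\Pi_j=\Pi_q^x\Pi_\omega^t$. These operators are uniformly bounded on $L^1$ and on $L^\infty$. Define
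$$
V_j=\max(1,\omega/q),\qquad\rho_j=qV_j=\max(q,\omega),\qquad D_j=\min(\omega,V_j^2),\qquad w_j=\rho_j^{\alpha}D_j^{1/4-\alpha}.
$$
For $g\in C_b^\infty(\R^{d+1})$, put
$$
\|g\|_\A=\sum_jw_j\|\Pi_jg\|_\infty,\qquad\|g\|_\B=\sum_jw_j^{-1}\|\Pi_jg\|_\infty .
$$
For such $g$ the terms $\|\Pi_jg\|_\infty$ decay faster than any power of $\rho_j$. Both norms are therefore finite, and $\|g\|_\infty\le\|g\|_\A$.

The number $V_j$ is the speed of a wave with frequencies $(q,\omega)$. Waves of bounded speed have weight of order $q^\alpha$. Waves with $\omega=q^2$, such as the moir\'e pattern of the introduction, have weight $\omega^{1/4}$.

\begin{lem}\label{lem:product}
For $g,g'\in C_b^\infty(\R^{d+1})$,
$$
\|gg'\|_\A\le C\|g\|_\A\|g'\|_\A,\qquad\|gg'\|_\B\le C\|g\|_\B\|g'\|_\A .
$$
\end{lem}

\begin{proof}
We use subscripts $1,2,3$ for quantities attached to three indices $j_1,j_2,j_3$. Call the triple \emph{admissible} if each of $q_1,q_2,q_3$ is at most $8$ times the larger of the other two, and likewise for $\omega_1,\omega_2,\omega_3$. This notion is symmetric. By the support properties of the symbols, $\Pi_{j_1}(\Pi_{j_2}g\,\Pi_{j_3}g')$ vanishes unless the triple is admissible.

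Given $q_2$ and $q_3$, either their ratio exceeds $8$ and $q_1$ is within a factor $8$ of the larger one, or $q_1\le64(q_2\wedge q_3)$. The same holds for $\omega$. Hence, for fixed $j_2$ and $j_3$,
\begin{equation}\label{eq:count}
\#\{j_1:(j_1,j_2,j_3)\text{ is admissible}\}\le\big(7+\log_2(\rho_2\wedge\rho_3)\big)^2 .
\end{equation}

Let $\epsilon=2\alpha-\frac14$, which is positive because $\alpha>\frac18$. We claim that admissible triples satisfy
\begin{equation}\label{eq:tri}
w_1\le Cw_2w_3(\rho_2\wedge\rho_3)^{-\epsilon}.
\end{equation}
We may assume that $\rho_3\le\rho_2$, so that $\rho_1\le8\rho_2$. We first show that $D_1\le CD_2\rho_3$, in two cases.
\begin{itemize}
\item Suppose that $D_2=\omega_2$ or $q_2\le8\rho_3$. Since $\omega_2\le q_2V_2$, we then have $\omega_2\le8D_2\rho_3$. Therefore $D_1\le\omega_1\le8\max(\omega_2,\rho_3)\le64D_2\rho_3$.
\item Otherwise $D_2=V_2^2$ and $q_2>8\rho_3$. Admissibility forces $q_2\le8q_1$. Hence $\omega_1/q_1\le64\max(\omega_2,\rho_3)/q_2\le64V_2$, and $D_1\le V_1^2\le64^2D_2$.
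\end{itemize}
It follows that $w_1\le Cw_2\rho_3^{1/4-\alpha}$. As $w_3\ge\rho_3^\alpha$, this proves \eqref{eq:tri}.

By \eqref{eq:count} and \eqref{eq:tri}, the sum of $w_1$ over admissible $j_1$ is at most $Cw_2w_3$. This gives the first inequality. For the second, exchange $j_1$ and $j_2$ in \eqref{eq:tri} to get
$$
w_1^{-1}\le Cw_2^{-1}w_3\,(\rho_1^{-\epsilon}+\rho_3^{-\epsilon}).
$$
The sum of $\rho_1^{-\epsilon}$ over all $j_1$ is finite, and the sum of $\rho_3^{-\epsilon}$ over admissible $j_1$ is bounded by \eqref{eq:count}. So the sum of $w_1^{-1}$ over admissible $j_1$ is at most $Cw_2^{-1}w_3$, as required.
\end{proof}

\begin{lem}\label{lem:heat}
Let $\chi,P$ and the vector field $Q$ belong to $C_b^\infty(\R^{d+1})$, and suppose that $\chi-\partial_t\chi-\frac12\Delta\chi=P+\nabla\cdot Q$. Then
$$
\|\chi\|_\infty+\|\nabla\chi\|_\A+\|\partial_t\chi\|_\B\le C\big(\|P\|_\B+\|Q\|_\A\big).
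$$
\end{lem}

\begin{proof}
Since $D_j\le\rho_j$, we have $D_j^{1/2}\le w_j^2\le\rho_j^{1/2}$. Therefore
\begin{equation}\label{eq:sandwich}
\frac{q\omega}{q^2+\omega}\le\min\Big(\sqrt\omega,\frac\omega q\Big)\le w_j^2\le\max(q,\sqrt\omega)\le\frac{q^2+\omega}{q}.
\end{equation}
The inverse of $1-\partial_t-\frac12\Delta$ has symbol $(1-\ii\tau+|\xi|^2/2)^{-1}$. In the variables $(\xi/q,\tau/\omega)$, this symbol and each of its derivatives are $\mathcal{O}((q^2+\omega)^{-1})$ near the frequency support of $\Pi_j$. The corresponding localized kernel has $L^1$ norm of the same order, so
$$
\|\Pi_j\chi\|_\infty\le C\,\frac{\|\Pi_jP\|_\infty+q\|\Pi_jQ\|_\infty}{q^2+\omega}.
$$
By \eqref{eq:sandwich} it follows that
$$
(qw_j+\omega w_j^{-1})\|\Pi_j\chi\|_\infty\le C\big(w_j^{-1}\|\Pi_jP\|_\infty+w_j\|\Pi_jQ\|_\infty\big).
$$
Now apply Bernstein's inequality, note that $qw_j\ge1$, and sum over $j$.
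\end{proof}

\begin{lem}\label{lem:corrector}
There are $\varepsilon_0\in(0,\frac12]$ and $C<\infty$, depending only on $(d,\alpha)$, with the following property. If $\nu\in C_c^\infty(\R^{d+1})$ and $\|\nu\|_\A\le\varepsilon_0$, then there is a $\chi\in C_b^\infty(\R^{d+1};\R^d)$ such that
$$
\big(\partial_t+\tfrac12\Delta+\nabla\log(1+\nu)\cdot\nabla\big)(x+\chi)=\frac{\chi}{(1+\nu)^2},\qquad\|\chi\|_\infty+\|\nabla\chi\|_\infty\le C\|\nu\|_\A .
$$
\end{lem}

\begin{proof}
Note that $|\nu|\le\frac12$. The equation for $\chi$ is linear and backward parabolic. Its coefficients lie in $C_b^\infty$ and its source $\nabla\log(1+\nu)$ has compact support. Solve it backwards from zero data at a time after the support of $\nu$. Since $(1+\nu)^{-2}\ge\frac49$, the maximum principle shows that the solution is bounded. Interior Schauder estimates then give $\chi\in C_b^\infty$. In particular, all the norms below are finite.

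Put $\mu=2\nu+\nu^2$, so that $\|\mu\|_\A\le C\|\nu\|_\A$ by Lemma \ref{lem:product}. Multiplying the $i$th component of the equation by $1+\mu=(1+\nu)^2$ gives
$$
\chi_i-\partial_t\chi_i-\tfrac12\Delta\chi_i=\mu\,\partial_t\chi_i+\tfrac12\nabla\cdot\big(\mu(e_i+\nabla\chi_i)\big),
$$
where $e_i$ is the $i$th basis vector. By Lemmata \ref{lem:product} and \ref{lem:heat},
$$
\|\chi_i\|_\infty+\|\nabla\chi_i\|_\A+\|\partial_t\chi_i\|_\B\le C\|\nu\|_\A\big(1+\|\nabla\chi_i\|_\A+\|\partial_t\chi_i\|_\B\big).
$$
For small $\varepsilon_0$ the last two terms are absorbed by the left side.
\end{proof}

\begin{lem}\label{lem:conc}
Assume (A1) with $\beta>1/8$. For all $n\ge0$, $R\ge2$ and $N\in\mathbb{N}$, the function \eqref{eq:nunR} satisfies
$$
\E\big[\|\nu_{n,R}\|_\A^2\big]^{1/2}\le CR\,2^{-n\alpha}N^{-1/2}.
$$
\end{lem}

\begin{proof}
Write $\lambda=2^{-n}$, $\sigma=\sqrt{-\tau}$, $F(y)=f(\lambda y)$ and $\tilde h(y,\tau)=\E[F(y+\sigma Z)]$. Then $\nu_{n,R}=N^{-1}\sum_ig_{Z^i}$, where
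$$
g_z(y,\tau)=\frac{\zeta(\tau)\vartheta(\lambda y/R)}{\tilde h(y,\tau)}\big(F(y+\sigma z)-\tilde h(y,\tau)\big),\qquad\E[g_Z]=0 .
$$
We have $[F]_\beta\le K\lambda^\beta$. On the support of $\zeta$ the number $\sigma$ is bounded above and away from zero, so there $|\nabla\tilde h|+|\partial_\tau\tilde h|\le C\lambda^\beta$. The operator $\partial_\tau-\sigma'(\tau)\,z\cdot\nabla$ annihilates $F(y+\sigma z)$. Consequently
$$
\sup_\tau\|g_z(\cdot,\tau)\|_{C^\beta}\le C\lambda^\beta(1+|z|),\qquad\big|(\partial_\tau-\sigma'z\cdot\nabla)g_z\big|\le C\lambda^\beta(1+|z|)^2 .
$$
These two bounds imply
$$
\|\Pi_q^xg_z\|_\infty\le C\lambda^\beta(1+|z|)q^{-\beta},\qquad\|\partial_\tau\Pi_q^xg_z\|_\infty\le C\lambda^\beta(1+|z|)^2q^{1-\beta}.
$$
We use the first when $\omega\le q$, and the second with Bernstein's inequality in time when $\omega>q$. This gives
$$
\|\Pi_jg_z\|_\infty\le C\lambda^\beta(1+|z|)^2q^{-\beta}V_j^{-1}.
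$$
Also $\|\Pi_jg_z\|_{L^1}\le C\|g_z\|_{L^1}\le C(R/\lambda)^d$.

Choose $p\ge8$ with $(d+2)/p<\beta-\alpha$. By Bernstein's inequality, the Marcinkiewicz--Zygmund inequality at each point $(y,\tau)$, and interpolation between the last two bounds,
\begin{align*}
\E\big[\|\Pi_j\nu_{n,R}\|_\infty^p\big]&\le Cq^d\omega\,\E\big[\|\Pi_j\nu_{n,R}\|_{L^p}^p\big]\le Cq^d\omega N^{-p/2}\,\E\big[\|\Pi_jg_Z\|_{L^p}^p\big]\\
&\le Cq^d\omega N^{-p/2}(R/\lambda)^d\big(\lambda^\beta q^{-\beta}V_j^{-1}\big)^{p-1}.
\end{align*}
Since $\omega\le qV_j$ and $w_j\le q^\alpha V_j^{1/2}$, we conclude that
$$
w_j\,\E\big[\|\Pi_j\nu_{n,R}\|_\infty^p\big]^{1/p}\le CR\lambda^\alpha N^{-1/2}\;q^{\alpha-\beta+(d+2)/p}\;V_j^{-1/4}.
$$
For fixed $q$, the sum of $V_j^{-1/4}$ over $\omega$ is at most $C(1+\log q)$. The exponent of $q$ is negative, so the sum over $j$ converges. Minkowski's inequality completes the proof.
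\end{proof}

\section{Technical Results for Theorem \ref{thm:lower}}\label{app:lower}

In this appendix $d=1$. We fix $M\ge2$, $\kappa\in(0,1]$, and a background $f_0\in C_b^\infty(\R)$ with values in $[\frac12,\frac32]$. Let $z\in\mathcal{Z}_M$, and let $g_k$, $\eta$, $\Psi$ be as in \eqref{eq:chirp}. Note that $\eta^4k=\kappa^4$.

Let $H_0$ and $H$ be the averages in \eqref{eq:XN} for $f_0$ and for $f_0+g_k$, both with the points $z$. Put
$$
\nu=\frac H{H_0}-1,\qquad\mathcal{L}=\partial_t+\tfrac12\partial_x^2+\frac{\partial_x\nu}{1+\nu}\,\partial_x .
$$
For $\delta$ in the set of differences $z_i-z_j$, define
$$
c_\delta(x,t)=\frac1{2N^2H_0(x,t)^2}\sum_{i,j:\ z_i-z_j=\delta}e^{\ii ks^2(z_i^2-z_j^2)/2},
$$
so that $c_{-\delta}=\overline{c_\delta}$. We shall show that the chirp acts as the additional drift
$$
U(x,t)=-\frac32\,\kappa^4\sum_{\delta\ne0}\frac{\delta^2s^4}{1+\delta^2s^6}\,|c_\delta(x,t)|^2 .
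$$
We have $\sum_\delta|c_\delta|\le2$ and $|\delta|\le2M$. The largest difference $\delta_*$ is at least $1/M$. All pairs that realize it have the same values $(z_i,z_j)$, so there is no cancellation in $c_{\delta_*}$, and $|c_{\delta_*}|\ge2/(9M^2)$. Thus
\begin{equation}\label{eq:Ubounds}
-24M^2\le U(x,t)\le-c_M\kappa^4s^4,
\end{equation}
where $c_M>0$ depends only on $M$.

\begin{lem}\label{lem:twoscale}
For every $R\ge1$ there are $C$ and $k_0$, depending only on $(f_0,M,\kappa,R)$, with the following property. For $k\ge k_0$ and $z\in\mathcal{Z}_M$ there is a smooth real function $\chi$ on $[-R,R]\times[0,1)$ such that
$$
|\chi|+|\partial_x\chi|\le C\eta,\qquad|\mathcal{L}(x+\chi)-U|\le C\eta/s .
$$
\end{lem}

\begin{proof}
All estimates hold on $[-R,R]\times[0,1)$ and are uniform in large $k$ and in $z\in\mathcal{Z}_M$. For $k\ge R+M$, the cutoff in \eqref{eq:chirp} equals $1$ at all the points $x+sz_i$. Put
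$$
\gamma=1+x/k,\qquad\Theta=s\Psi'(x)=sk^2\gamma,\qquad A=\frac1{NH_0}\sum_{j=1}^Ne^{\ii(z_j\Theta+ks^2z_j^2/2)}.
$$
Since $\Psi(x+sz_j)=\Psi(x)+z_j\Theta+ks^2z_j^2/2$, we have $\nu=\eta\,\mathrm{Re}(e^{\ii\Psi}A)$. The local mean square of $\nu$ is the moir\'e pattern
\begin{equation}\label{eq:a}
a=\tfrac12\eta^2|A|^2=\eta^2\sum_\delta c_\delta e^{\ii\delta\Theta}.
\end{equation}

\emph{Step 1: averaging over the phase $\Psi$.} Let $\mathcal{S}$ be the class of families of smooth functions $G(\theta,x,t)$ that are $2\pi$-periodic in $\theta$ and satisfy, for all $i,j\ge0$,
$$
|\partial_\theta^i\partial_x^jG|\le C_{ij}k^j,\qquad|\partial_\theta^i\partial_x^j\partial_tG|\le C_{ij}k^{j+2}/s .
$$
Write $\langle G\rangle$ for the average over $\theta$. The class $\mathcal{S}$ is an algebra that contains $A$, $\gamma$ and $1/\gamma$. It is stable under $k^{-1}\partial_x$, under $\langle\cdot\rangle$, under periodic antiderivatives in $\theta$, and under composition with smooth functions. Put $G^\sharp(x,t)=G(\Psi(x),x,t)$, so that
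\begin{equation}\label{eq:chain}
\partial_x(G^\sharp)=(k^2\gamma\,\partial_\theta G+\partial_xG)^\sharp .
\end{equation}
Let $m=(1+\eta\,\mathrm{Re}(e^{\ii\theta}A))^2$. Both $m$ and $m^{-1}$ lie in $1+\eta\mathcal{S}$, and
$$
\mathcal{L}u=\partial_tu+\frac{\partial_x(m^\sharp\partial_xu)}{2m^\sharp},\qquad\langle m\rangle=1+a,\qquad\langle m^{-1}\rangle=(1-2a)^{-3/2}.
$$
The last identity is $\langle(1+r\cos\theta)^{-2}\rangle=(1-r^2)^{-3/2}$ with $r^2=2a$.

Let $v(x,t)$ be any smooth real function with $\partial_xv\in1+\eta\mathcal{S}$, and put $F=\partial_xv/\langle m^{-1}\rangle$. Define $G_1,F_1,G_2\in\eta\mathcal{S}$ successively by
\begin{align*}
\gamma\,\partial_\theta G_1&=(m^{-1}-\langle m^{-1}\rangle)F,&\langle G_1\rangle&=0,\\
\gamma\,\partial_\theta F_1&=(m/\langle m\rangle-1)\,k^{-1}\partial_xF,&\langle F_1/m\rangle&=0,\\
\gamma\,\partial_\theta G_2&=F_1/m-k^{-1}\partial_xG_1,&\langle G_2\rangle&=0.
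\end{align*}
Each right side has mean zero in $\theta$, so periodic solutions exist. Set $u=v+(k^{-2}G_1+k^{-3}G_2)^\sharp$. Then
\begin{equation}\label{eq:uv}
|u-v|+|\partial_x(u-v)|\le C\eta,\qquad|\partial_t(u-v)|\le C\eta/s .
\end{equation}
By \eqref{eq:chain},
$$
m^\sharp\partial_xu=(F+k^{-1}F_1+k^{-2}F_2)^\sharp,\qquad\text{where }F_2=mk^{-1}\partial_xG_2\in\eta\mathcal{S}.
$$
Differentiating once more gives
$$
\partial_x(m^\sharp\partial_xu)=\partial_xF+k(\gamma\,\partial_\theta F_1)^\sharp+\mathcal{O}(\eta)=\frac{m^\sharp}{\langle m\rangle}\,\partial_xF+\mathcal{O}(\eta).
$$
Therefore
\begin{equation}\label{eq:LM}
\mathcal{L}u=\mathcal{M}v+\mathcal{O}(\eta/s),\qquad\text{where}\quad\mathcal{M}v=\partial_tv+\frac{\partial_x\big((1-2a)^{3/2}\partial_xv\big)}{2(1+a)} .
\end{equation}

\emph{Step 2: averaging over the phase $\Theta$.} Call a function $c(x,t)$ \emph{slow} if $|\partial_x^jc|\le C_j$ and $|\partial_x^j\partial_tc|\le C_jk/s$ for all $j\ge0$. Slow functions form an algebra that contains $s$, $\gamma$ and every $c_\delta$. Let $\mathcal{T}$ be the class of sums
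$$
G=\sum_{\delta\in\mathcal{D}(z)}G_\delta\,e^{\ii\delta\Theta}
$$
with specified slow coefficients $G_\delta$. Sums, products and derivatives are computed coefficientwise in the obvious way. Since $\partial_x\Theta=ks$ and $\partial_t\Theta=-k^2\gamma/(2s)$, the class $\mathcal{T}$ is contained in $\mathcal{S}$ and is stable under $k^{-1}\partial_x$. With $\mathcal{H}=\partial_t+\frac12\partial_x^2$ we have
$$
\mathcal{H}e^{\ii\delta\Theta}=-\frac{k^2\Lambda_\delta}{2s}\,e^{\ii\delta\Theta},\qquad\Lambda_\delta=\ii\delta\gamma+\delta^2s^3 .
$$
For non-zero $\delta\in\mathcal{D}(z)$ we have $|\Lambda_\delta|\ge1/(2M)$, so $1/\Lambda_\delta$ is slow. For $G\in\mathcal{T}$ define
$$
\mathcal{I}G=\sum_{\delta\ne0}\frac{2sG_\delta}{k^2\Lambda_\delta}\,e^{\ii\delta\Theta}\ \in k^{-2}\mathcal{T}.
$$
This is real if $G_{-\delta}=\overline{G_\delta}$. In $\mathcal{H}\mathcal{I}G$, the terms in which a derivative falls on a coefficient are $\mathcal{O}(1/(ks))$. Hence
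\begin{equation}\label{eq:HI}
\mathcal{H}\mathcal{I}G+G=G_0+\mathcal{O}\big(1/(ks)\big).
\end{equation}

By \eqref{eq:a}, $\partial_xa\in\eta^2k\mathcal{T}$, and its coefficient at $\delta=0$ is $\mathcal{O}(\eta^2)$. Extending $\mathcal{I}$ linearly, put
$$
v_1=-\tfrac32\,\mathcal{I}(\partial_xa),\qquad Q=-2a\,\partial_x^2v_1-\tfrac32\,\partial_xa\,\partial_xv_1+3a\,\partial_xa,\qquad v_2=\mathcal{I}Q .
$$
The sums $a$ and $v_1$ involve only single differences $z_i-z_j$, so the frequencies of $Q$ lie in $\mathcal{D}(z)$. Thus
$$
v_1\in\eta^2k^{-1}\mathcal{T},\qquad Q\in\eta^4k\mathcal{T},\qquad v_2\in\eta^4k^{-1}\mathcal{T}.
$$
Let $v=x+v_1+v_2$. It is admissible in Step 1, and $|v-x|+|\partial_xv-1|\le C\eta^2$. Expanding the coefficients of $\mathcal{M}$ in powers of $a$,
\begin{align*}
\mathcal{M}v&=\partial_tv+\tfrac12\big(1-4a+\mathcal{O}(a^2)\big)\partial_x^2v-\tfrac32\big(1-2a+\mathcal{O}(a^2)\big)\partial_xa\,\partial_xv\\
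&=\big(\mathcal{H}v_1-\tfrac32\partial_xa\big)+\big(\mathcal{H}v_2+Q\big)+\mathcal{O}(\eta^6k).
\end{align*}
We apply \eqref{eq:HI} to both brackets and use $\eta^6k\le\eta^2$. This gives
\begin{equation}\label{eq:MQ}
\mathcal{M}v=Q_0+\mathcal{O}(\eta^2/s).
\end{equation}

\emph{Step 3: the constant coefficient.} We can write
$$
Q=-\tfrac12\,a\,\partial_x^2v_1+\tfrac32\,\partial_x\big(a^2-a\,\partial_xv_1\big).
$$
The second term is the derivative of an element of $\eta^4\mathcal{T}$, so its coefficient at $\delta=0$ is $\mathcal{O}(\eta^4)$. For $\delta\ne0$, the coefficient of $\partial_x^2v_1$ is
$$
(\ii\delta ks)^2\cdot\frac{2s}{k^2\Lambda_\delta}\cdot\Big(-\frac32\,\eta^2\,\ii\delta ks\,c_\delta\Big)+\mathcal{O}(\eta^2)=3\eta^2k\,\frac{\ii\delta^3s^4c_\delta}{\Lambda_\delta}+\mathcal{O}(\eta^2).
$$
Consequently
$$
Q_0=-\frac32\,\eta^4k\sum_{\delta\ne0}\frac{\ii\delta^3s^4}{\Lambda_\delta}\,|c_\delta|^2+\mathcal{O}(\eta^4).
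$$
The terms for $\delta$ and $-\delta$ are complex conjugates, and $\mathrm{Re}(\ii\delta^3/\Lambda_\delta)=\gamma\delta^2/(\gamma^2+\delta^2s^6)$. Since $\gamma=1+\mathcal{O}(1/k)$ and $\eta^4k=\kappa^4$, we obtain $Q_0=U+\mathcal{O}(\eta^4)$. By \eqref{eq:uv}, \eqref{eq:LM} and \eqref{eq:MQ}, the function $\chi=u-x$ has the stated properties.
\end{proof}

\begin{lem}\label{lem:onescale}
Let $\Gamma<\infty$ and $\epsilon\in(0,1]$. The following holds for all $k$ larger than a constant that depends only on $(f_0,M,\kappa,\Gamma,\epsilon)$. For every $z\in\mathcal{Z}_M$ and every progressively measurable $B$ with $|B|\le\Gamma$, there is a progressively measurable $B'$ such that
$$
-24M^2\le B_t'-B_t\le-c_M\kappa^4s^4
$$
and
$$
\PP\Big(\sup_{t\in[0,1]}\big|X_t[f_0+g_k,z,B]-X_t[f_0,z,B']\big|>\epsilon\Big)\le\epsilon .
$$
\end{lem}

\begin{proof}
Put $Y=X[f_0+g_k,z,B]$, $B'_t=B_t+U(Y_t,t)$ and $Y'=X[f_0,z,B']$. The bounds on $B'-B$ are \eqref{eq:Ubounds}.

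The drift $\hat b_0=\partial_x\log H_0$ is bounded and Lipschitz in $x$, with constants that depend only on $f_0$. We can therefore choose $R$, independently of $(k,z,B)$, so that $\PP(\sup_t|Y'_t|>R-2)\le\epsilon/2$. Let $T=1\wedge\inf\{t:|Y_t|\ge R\}$, and let $\chi$ be given by Lemma \ref{lem:twoscale}. The drift of $Y$ is $\hat b_0+B+\partial_x\log(1+\nu)$. For $t<T$, It\^o's formula gives
$$
Y_t=\int_0^t\big(\hat b_0(Y_r,r)+B'_r\big)dr+W_t+E_t,
$$
where, with integrands evaluated at $(Y_r,r)$,
$$
E_t=\chi(0,0)-\chi(Y_t,t)+\int_0^t\partial_x\chi\,\big((\hat b_0+B_r)\,dr+dW_r\big)+\int_0^t\big(\mathcal{L}(x+\chi)-U\big)dr .
$$
Since $\int_0^1s^{-1}dt=2$, Lemma \ref{lem:twoscale} and Doob's inequality give $\E[\sup_{t<T}E_t^2]\le C\eta^2$. Here $C$ does not depend on $(k,z,B)$. By Gr\"onwall's inequality and continuity, $\E[\sup_{t\le T}|Y_t-Y'_t|^2]\le C\eta^2$.

For large $k$ it follows that, with probability at least $1-\epsilon$, both $\sup_{t\le T}|Y_t-Y_t'|\le\epsilon$ and $\sup_t|Y_t'|\le R-2$. On this event $|Y_T|<R$, so $T=1$.
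\end{proof}

\begin{thebibliography}{99}

\bibitem{bcd} Bahouri, H., Chemin, J.-Y. \& Danchin, R. (2011). \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer.

\bibitem{blp} Bensoussan, A., Lions, J.-L. \& Papanicolaou, G. (1978). \emph{Asymptotic Analysis for Periodic Structures}. North-Holland.

\bibitem{bdk} Blanchet, A., Dolbeault, J. \& Kowalczyk, M. (2009). Stochastic Stokes' drift, homogenized functional inequalities, and large time behavior of Brownian ratchets. \emph{SIAM J. Math. Anal.}, 41, 46--76.

\bibitem{cc} Cannizzaro, G. \& Chouk, K. (2018). Multidimensional SDEs with singular drift and universal construction of the polymer measure with white noise potential. \emph{Ann. Probab.}, 46, 1710--1763.

\bibitem{dd} Delarue, F. \& Diel, R. (2016). Rough paths and 1d SDE with a time dependent distributional drift: application to polymers. \emph{Probab. Theory Related Fields}, 165, 1--63.

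\bibitem{fir} Flandoli, F., Issoglio, E. \& Russo, F. (2017). Multidimensional stochastic differential equations with distributional drift. \emph{Trans. Amer. Math. Soc.}, 369, 1665--1688.

\bibitem{follmer} F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}, 156--163. Springer.

\bibitem{huang} Huang, J., Jiao, Y., Kang, L., Liao, X., Liu, J. \& Liu, Y. (2021). Schr\"odinger--F\"ollmer sampler: sampling without ergodicity. arXiv:2106.10880.

\bibitem{hk} Huang, R. \& Kumagai, T. (2016). Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances. \emph{Electron. Commun. Probab.}, 21.

\bibitem{jl} Jansons, K. M. \& Lythe, G. D. (1998). Stochastic Stokes drift. \emph{Phys. Rev. Lett.}, 81, 3136--3139.

\bibitem{jly} Jasra, A., Law, K. J. H. \& Yu, F. (2022). Unbiased filtering of a class of partially observed diffusions. \emph{Adv. Appl. Probab.}, 54, 661--687.

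\bibitem{jiao} Jiao, Y., Kang, L., Liu, Y. \& Zhou, Y. (2021). Convergence analysis of Schr\"odinger--F\"ollmer sampler without convexity. arXiv:2107.04766.

\bibitem{kn} Kaneko, T. \& Nakano, Y. (2026). Total variation bounds for Schr\"odinger--F\"ollmer sampling of boundary-vanishing densities. arXiv:2611.02542.

\bibitem{kp} Kremp, H. \& Perkowski, N. (2023). Rough weak solutions for singular L\'evy SDEs. arXiv:2309.15460.

\bibitem{lwz} Lin, H., Wang, X. \& Zhang, X. (2026). Accelerated Schr\"odinger--F\"ollmer samplers. arXiv:2605.26800.

\bibitem{mcleish} McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.}, 17, 301--315.

\bibitem{rho} Ren, X., He, Z. \& Ouyang, D. (2026). Likelihood-free Schr\"odinger--F\"ollmer sampling for Bayesian inference with fixed-proposal reuse. arXiv:2611.01271.

\bibitem{rg} Rhee, C.-H. \& Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 1026--1043.

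\bibitem{rbcjk} Ruzayqat, H., Beskos, A., Crisan, D., Jasra, A. \& Kantas, N. (2023). Unbiased estimation using a class of diffusion processes. \emph{J. Comput. Phys.}, 472, 111643. arXiv:2203.03013.

\bibitem{wz1} Wang, X. \& Zhang, X. (2025). Multimodal sampling via Schr\"odinger--F\"ollmer samplers with temperatures. arXiv:2512.23965.

\bibitem{wz2} Wang, X. \& Zhang, X. (2026). Total variation error bounds for Schr\"odinger--F\"ollmer samplers. arXiv:2611.12447.

\bibitem{zvonkin} Zvonkin, A. K. (1974). A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR-Sb.}, 22, 129--149.

\end{thebibliography}

\end{document}
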